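# Contamination-source clustering when the backgrounds are too different

Claude

*Autonomous unpublished manuscript*

## Abstract

Contaminated samples that share their unknown component identify it, provided that their known components, or backgrounds, differ. We ask whether the backgrounds can differ too much, and show that they can. Take $N$ clusters of $r$ populations, each observed $n$ times on $m$ categories, with weights of order $p$, random sources, and random backgrounds of spread $\tau$. With $\sigma=1/(p\sqrt n)$, the clustering problem is governed by
$$\Lambda=N\sigma^{m-2}(1+\tau/\sigma)^{1/(r-1)},$$
uniformly in $r$, $p$ and $\tau$. If $\Lambda\to0$, a polynomial-time algorithm classifies almost all populations correctly. If $\Lambda\to\infty$, no method can name even one companion of a typical population, and the other samples become useless for estimating its weight or its source. For fixed $r$, the weights can therefore be estimated consistently only when $\tau$ lies in a window. We find the order of both ends of this window and the optimal rate inside it.

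**Keywords:** Admixture, Clustering, Identifiability, Phase Transition.

## 1 Introduction

Consider $K$ populations with distributions
$$L_i=(1-p_i)G_i+p_iF_i,\qquad (i=1,\dots,K),\tag{1}$$
where the background $G_i$ is known, while the weight $p_i$ and the source $F_i$ are not. A single sample locates $F_i$ only up to its position on the line through $G_i$ and $L_i$, see Patra and Sen (2016). Milhaud et al. (2024a) showed that two samples with the same source and different backgrounds remove this ambiguity: the source is where the two lines cross. Milhaud et al. (2024b) built on this to recover the clusters $\mathcal G_1,\dots,\mathcal G_N$ of populations with equal sources, for fixed $K$ and growing sample sizes. They applied their algorithm to the mortality of 29 countries in four age classes.

In this theory, diversity of the backgrounds is an asset, since lines that cross at a wider angle locate their crossing better. The aim of this paper is to decide whether it remains an asset when the clusters have to be found among many populations.

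The obstacle is that unrelated lines also cross, up to sampling error. We call such an accidental group a *ghost cluster*. A rough count suggests when ghosts matter. On $m$ categories, a line known with accuracy $\sigma$ passes by a given point with probability about $\sigma^{m-2}$. If the backgrounds have spread $\tau$, about $1+\tau/\sigma$ positions can be told apart along a line. Up to a factor exponential in $r$, each population should then belong to $\Lambda_r^{r-1}$ ghosts of size $r$, where
$$\Lambda_r=\frac Kr\,\sigma^{m-2}\Big(1+\frac\tau\sigma\Big)^{1/(r-1)}.\tag{2}$$
This count is not a proof. Ghosts are strongly dependent, and they might be eliminated by the requirement that the clusters form a partition.

We prove three results.

i) The transition does occur at $\Lambda_r\asymp1$, for clusters of bounded or growing size (Theorems 3 and 5). For pairs on four categories, the critical sample size is of order $K$ with identical backgrounds and of order $K^2$ with well-spread ones.

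ii) Beyond the transition, the $K$ samples together estimate a bounded function of $(p_i,F_i)$ no better than the $i$th sample alone (Theorem 5).

iii) Estimability of the weights is not monotone in $\tau$ (Corollary 9). For pairs on four categories with $n=K^{3/2}$ and $p$ fixed, they are consistently estimable when $K^{-3/4}\ll\tau\ll K^{-1/4}$, and not on either side of this range.

The trade-off between a wide baseline and ambiguous correspondences is familiar in stereo vision, see Maas (1992) and Okutomi and Kanade (1993). These works study the ambiguities met by specific matching methods. The word "ghost" comes from particle velocimetry. Limits valid for all methods are known for microclustering (Johndrow et al., 2018) and for matching noisy point clouds, see Wee et al. (2026), who build on Kunisky and Niles-Weed (2022).

Two recent papers are closest to ours. Wang and Hu (2026) match several shuffled lists of $N$ objects when the law of the data is known. They show that the threshold is where the shared information of one object crosses $\log N$, and (2) has the form that this criterion suggests. Their margins leave a factor $N^{\varepsilon}$ undecided, which exceeds the whole effect of $\tau$ once $r$ grows. Villani and Yang (2026) obtain nearly sharp constants for planted hypergraph matchings with fixed $r$, but their false groups are independent. Here ghosts are dependent and the populations are not divided into lists. The threshold is located within constant factors uniformly in $r$, and the algorithm does not know the laws of the parameters. Neither paper treats the estimation questions ii) and iii).

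Section 2 sets out the model and its geometry. Section 3 gives the algorithm, and Section 4 the impossibility results. Section 5 deals with the weights, and Section 6 with practical consequences and limitations. All longer proofs are in the Appendix.

## 2 Mathematical background

Fix $m\ge3$ and put $q=m-2$. We identify a distribution on $\{1,\dots,m\}$ with a point of the hyperplane $\{x\in\mathbb R^m:\sum_l x_l=1\}$, which has dimension $q+1$. Balls and densities refer to this hyperplane, and $|\cdot|$ is the Euclidean norm.

**(R0)** A closed ball $\mathcal B$, with centre $G_0$ and radius $\tau_0>0$, and a known compact convex set $\mathcal F$ are disjoint. Both consist of distributions with positive coordinates.

**(R1)** The sources $\Phi_1,\dots,\Phi_N$ are i.i.d. with a bounded density on $\mathcal F$, and $F_i=\Phi_s$ for $i\in\mathcal G_s$.

**(R2)** $G_i=G_0+\tau U_i$, where $0\le\tau\le\tau_0$ and the $U_i$ are i.i.d. with a bounded density on the unit ball.

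**(R3)** $p_i=pW_i$, where $0<p\le1$ and the $W_i$ are i.i.d. with a bounded density on $[1/2,1]$.

These three families and the partition are mutually independent. Given them, we draw $n$ independent observations from each $L_i$, with empirical distribution $\widehat L_i$. The data are $Z_i=(G_i,\widehat L_i)$, and $Z=(Z_1,\dots,Z_K)$.

Throughout, **(R0–3)** hold and $\sigma=1/(p\sqrt n)\le1$. The cluster size $r$ under study satisfies $q(r-1)\ge2$, which excludes only singletons and pairs on three categories. Positive constants $c,C$ may change from line to line. They depend only on $m$, $\mathcal B$, $\mathcal F$ and the three density bounds. All other parameters may vary in asymptotic statements.

**Remark 1.** *Some genericity is unavoidable, since sliding $F_i$ along its line and adjusting $p_i$ changes the clusters without changing $L_i$. Milhaud et al. (2024b) impose it through their linear independence conditions (A1–2). For $m\ge4$ and $\tau>0$ these hold almost surely in our model, so the negative results of Section 4 are not failures of identifiability.*

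By **(R0)** there are orthonormal coordinates $x=(x^\perp,x^\parallel)\in\mathbb R^q\times\mathbb R$, with origin $G_0$, in which $\mathcal F$ lies in a slab $z_-\le x^\parallel\le z_+$ with $z_->\tau_0$. We call $x^\parallel$ the *depth*. Let $\mathcal S$ be a bounded box in the slab that contains every point of the slab lying on a line that meets $\mathcal B$ and $\mathcal F$. For $g\in\mathcal B$, $f,h\in\mathcal S$ and $u>0$, define
$$\psi_g(f)=\frac{f^\perp-g^\perp}{f^\parallel-g^\parallel},\qquad \Delta_g(f,h)=|\psi_g(f)-\psi_g(h)|,$$
$$\delta(f,h)=\Delta_0(f,h)+\tau|f^\parallel-h^\parallel|,\qquad \phi_u(f,h)=\mathbb E\,e^{-\Delta_{G}(f,h)/u},$$
where $G$ is distributed as in **(R2)**. Thus $\psi_g(f)$ is the direction of $f$ seen from $g$, and $\phi_u$ measures the chance that a random background confuses $f$ with $h$ at resolution $u$. Put $M_u=1+\tau/u$.

**Lemma 2.** *Let $|g|\le\tau$, $f,h\in\mathcal S$ and $u>0$.*

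*i) $|\alpha(f-g)-\beta(h-g)|\ge c|\alpha|\Delta_g(f,h)$ for all real $\alpha,\beta$.*

*ii) $\Delta_g(f,h)\le C\delta(f,h)$ and $\delta(f,h)\le C\{\Delta_g(f,h)+\tau|f^\parallel-h^\parallel|\}$.*

*iii) $\phi_u(f,h)\le C(1+\delta(f,h)/u)^{-q}$.*

*iv) $\mathbb E\,\phi_u(h,\Phi_1)\le Cu^q$, and $\mathbb E\,\phi_u(h,\Phi_1)^j\le Cu^q\ell_j/M_u$ for all integers $j\ge2$. Here $\ell_j=\log(eM_u)$ if $(q,j)=(1,2)$, and $\ell_j=1$ otherwise.*

*v) $\mathbb P(\widehat L_i=y\mid L_i)\le Cn^{-(q+1)/2}e^{-cn|y-L_i|^2}$. In particular $\xi_i=\sqrt n|\widehat L_i-L_i|$ satisfies $\mathbb E(e^{\xi_i}\mid L_i)\le C$.*

## 3 Clustering strategy

We measure the fit of a candidate source $f$ to population $j$ by
$$D_j(f)=\sqrt n\,\min_{0\le x\le1}\big|\widehat L_j-(1-x)G_j-xf\big|.$$
Let $\mathcal F_n\subset\mathcal F$ be a set of $O(n^{(m-1)/2})$ points that comes within $n^{-1/2}$ of every point of $\mathcal F$. Each population looks along its line for the candidate that explains the most populations, as in the Hough transform (Duda and Hart, 1972). The resulting lists are turned into a partition by the min-hash device of Broder (1997).

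> **Algorithm 1** (threshold $t\ge1$).
>
> 1. For each $i$, let $\widehat B_i$ be a largest set $B\ni i$ for which some $f\in\mathcal F_n$ satisfies
> $$D_i(f)\le t\quad\text{and}\quad\sum_{j\in B}D_j(f)\le t|B|.\tag{3}$$
> If there is none, set $\widehat B_i=\{i\}$.
> 2. Independently, draw a uniformly random ordering of the populations.
> 3. Label $i$ by the first element of $\widehat B_i$. Populations with equal labels form a cluster.

For given $i$ and $f$, the best $B$ is found by sorting the $D_j(f)$, so the cost is $O(K^2n^{(m-1)/2})$. The algorithm does not use $N$, $p$, $\tau$, the cluster sizes or the densities.

We call $i$ *misclassified* if its label is not the first element of its true cluster. Distinct clusters have distinct first elements, so this bounds the usual error up to relabelling.

**Theorem 3.** *Fix any partition. Suppose that $i$ lies in a cluster of size $r$ and that no cluster is larger than $\kappa r$. If $t^q\Lambda_r\le1/2$, then*
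$$\mathbb P(i\text{ is misclassified})\le Ce^{-t}+\frac{C}{\log\{1/(t^q\Lambda_r)\}},$$
*where $C$ also depends on $\kappa$.*

The threshold $t$ acts like a test level. When $\Lambda_r\to0$, a fixed $t$ leaves an error of at most $Ce^{-t}+o(1)$, and the error vanishes if $t\to\infty$ slowly enough.

## 4 Ghost clusters

### 4.1 Main results

For the converse we let the statistician know $p$, $\tau$, the three densities and the cluster sizes.

**(E)** $K=Nr$, and the partition is uniform among those into $N$ clusters of size $r$.

Write $\Lambda=\Lambda_r$. Give each cluster an independent fair sign $\chi_s\in\{-1,1\}$. A *mark* is a variable $T_i=T(p_i,F_i,\chi_s)$, for $i\in\mathcal G_s$, where $T$ is measurable and takes at most $J$ values. Let $P$ be the law of $(Z_i,T_i)_{i\le K}$, and $\bar P$ the law of one pair. Then $\bar P^{\otimes K}$ is the law obtained when every population has its own source.

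**Proposition 4.** *Assume **(E)**, $\Lambda\ge C$ and $J\le\Lambda^{1/40}$. Then the Kullback–Leibler divergence satisfies*
$$\mathrm{KL}(P\,\|\,\bar P^{\otimes K})\le CK\Lambda^{-1/40}.$$

The marks are unobserved, and different choices of them give different impossibility statements.

**Theorem 5.** *Assume **(E)**.*

*i) For every possibly randomized rule that assigns to each $i$ an index $\widehat\jmath(i)\ne i$ on the basis of $Z$,*
$$\frac1K\sum_{i=1}^K\mathbb P\big(F_{\widehat\jmath(i)}=F_i\big)\le C\Lambda^{-1/80}.$$

*ii) For every measurable $\vartheta_i=\vartheta(p_i,F_i)\in[0,1]$ and every estimator $\widehat\vartheta_i$ based on $Z$,*
$$\mathbb E(\widehat\vartheta_i-\vartheta_i)^2\ge\mathbb E\operatorname{Var}(\vartheta_i\mid Z_i)-C\Lambda^{-1/40}.$$

The first term on the right in ii) is the smallest risk attainable from the $i$th sample alone.

### 4.2 Consequences for test-based clustering

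For fixed $K$, Milhaud et al. (2024b, Proposition 9) find that the only asymptotic error of their algorithm is to split true clusters. When $\Lambda\to\infty$, false merges become the problem, and testing the proposed groups cannot expose them.

**Corollary 6.** *Assume **(E)**. There is a random partition, computed from $Z$, whose joint law with $Z$ is that of the true partition, and in which the expected fraction of within-group pairs that share a source is at most $C\Lambda^{-1/80}$.*

**Proof.** Draw the partition from its conditional law given $Z$. Apply Theorem 5 i) with $\widehat\jmath(i)$ uniform among the companions of $i$ in this draw. ∎

Every test accepts the groups of this partition exactly as often as it accepts the true ones.

**Remark 7.** *For a uniform partition with prescribed unequal sizes, revealing all clusters of size other than $r$ leaves model **(E)**. Suppose that the sizes are bounded, $\tau=\tau_0$ and $np^2=K^\beta$. If the clusters of size $r$ hold a positive fraction of the populations, they are recovered when $(r-1)(q\beta-2)>\beta$ and lost under the reverse strict inequality. Large clusters can thus be found in a data set whose small clusters cannot.*

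## 5 Estimation of the weights

Let $j$ be the first element of $\widehat B_i\setminus\{i\}$. We apply the inversion and best matching principle of Milhaud et al. (2024a) to the probability vectors of $i$ and $j$:
$$(\widehat\alpha,\widehat\beta)=\arg\min_{\alpha,\beta\in\mathbb R}\big|G_i+\alpha(\widehat L_i-G_i)-G_j-\beta(\widehat L_j-G_j)\big|,\qquad\widehat p_i=1/\widehat\alpha.\tag{4}$$
Where this is undefined, set $\widehat p_i=1$.

**Theorem 8.**

*i) In the setting of Theorem 3 with $\kappa$ fixed, let $t\to\infty$, $t^q\Lambda_r\to0$ and $\tau/\sigma\to\infty$. Then $\widehat p_i/p_i=1+O_P(\sigma/\tau)$.*

*ii) If $i$ lies in a cluster of size $r$, every estimator $\widetilde p_i$, even one that knows the partition, satisfies*
$$\mathbb P(|\widetilde p_i/p_i-1|\le x)\le C^rx(1+\tau/\sigma),\qquad(0<x\le1/2).$$

*iii) Under **(E)**, if $\Lambda\ge C$, every estimator based on $Z$ satisfies $\mathbb P(|\widetilde p_i/p_i-1|>c)\ge c$.*

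Combining Theorems 3, 5 and 8 answers our question.

**Corollary 9.** *Assume **(E)** with $r$ fixed and $N\sigma^{q}\to0$, and put*
$$\tau^*=\sigma\,(N\sigma^{q})^{-(r-1)}.$$
*Then the three regimes are as follows.*

| Spread of the backgrounds | Clusters | Weights (relative error) |
|---|---|---|
| $\tau=O(\sigma)$ | almost all populations correctly classified | no consistent estimator |
| $\sigma\ll\tau\ll\tau^*$ | almost all populations correctly classified | optimal rate $\sigma/\tau$, attained by (4) |
| $\tau\gg\tau^*$ | almost no companion can be named | no consistent estimator |

In the last regime, an oracle who knew the clusters would estimate the weights better than in either of the other two.

## 6 Real world considerations

Solving $\Lambda\asymp1$ gives the critical sample size
$$np^2\asymp\max\Big\{N^{2/q},\ \big(\tau N^{r-1}\big)^{2/(q(r-1)-1)}\Big\}.$$

Table 1: Critical order of $np^2$.

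| Categories | $\tau=0$ | $\tau=\tau_0$, $r=2$ | $\tau=\tau_0$, $r=3$ | $\tau=\tau_0$, $r=4$ |
|---|---|---|---|---|
| $m=3$ | $N^2$ | not covered | $N^4$ | $N^3$ |
| $m=4$ | $N$ | $N^2$ | $N^{4/3}$ | $N^{6/5}$ |
| $m=5$ | $N^{2/3}$ | $N$ | $N^{4/5}$ | $N^{3/4}$ |

With three categories, condition (A2) of Milhaud et al. (2024b) always fails, yet clusters of size three or more can be recovered. With four, as in their mortality study, a reported pair is much weaker evidence than a larger group, and finer age classes help substantially. A category $l$ known to be unaffected by the source, which **(R0)** excludes, would also help. It gives $p_i=1-L_i(l)/G_i(l)$ and so fixes the position of $F_i$ on its line.

Our constants are not explicit, so the theorems give no verdict on the clusters reported for those 29 countries. We have treated finite supports only. We have neither determined the behaviour at constant $\Lambda$ nor optimized the error terms.

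## Appendix

### A.1 Proof of Lemma 2

i) The linear map $x\mapsto x^\perp-x^\parallel\psi_g(h)$ has bounded norm and vanishes at $h-g$. It sends $f-g$ to $(f^\parallel-g^\parallel)(\psi_g(f)-\psi_g(h))$, and $f^\parallel-g^\parallel\ge z_--\tau_0>0$.

ii) With $v=\psi_0(f)$, $v'=\psi_g(f)$ and $z=f^\parallel$, we have
$$v'=v-\frac{g^\perp-g^\parallel v}{z-g^\parallel},\qquad v=v'+\frac{g^\perp-g^\parallel v'}{z}.$$
On the bounded range of these variables, both right sides are $C$-Lipschitz in the direction and $C\tau$-Lipschitz in $z$.

iii) Write $\delta=\delta(f,h)$ and assume $\delta>0$. We claim that $\mathbb P(\Delta_G\le x)\le C(x/\delta)^q$. If $\tau|f^\parallel-h^\parallel|\le c\delta$ with $c$ small, then ii) gives $\Delta_G\ge c\delta$, and the claim follows. Otherwise write $G=\tau U$ and fix $U^\parallel$. The vector $\psi_G(f)-\psi_G(h)$ is a constant plus a scalar multiple of $U^\perp$, and the scalar has modulus at least $c\tau|f^\parallel-h^\parallel|\ge c\delta$. Fubini's theorem and **(R2)** give the claim. Hence
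$$\phi_u=\int_0^\infty e^{-x}\,\mathbb P(\Delta_G\le ux)\,dx\le C(u/\delta)^q,$$
and also $\phi_u\le1$.

iv) For fixed $g$ and fixed depth of $f$, the integral of $e^{-\Delta_g(h,f)/u}$ over $f^\perp$ is at most $Cu^q$. This gives the first bound. For the second, $\phi_u\le1$ reduces the claim to $j\in\{2,3\}$. The pair $(\psi_0(\Phi_1),\Phi_1^\parallel)$ has a bounded density. Using iii) and integrating out the direction, we obtain
$$\mathbb E\,\phi_u(h,\Phi_1)^j\le Cu^q\int_{z_-}^{z_+}\big(1+\tau|z-h^\parallel|/u\big)^{-(j-1)q}dz\le Cu^q\ell_j/M_u.$$

v) Let $\pi_L(y)$ be the probability that a sample from $L$ has empirical distribution $y$. Then $\pi_L(y)=\pi_y(y)e^{-n\mathrm{KL}(y\|L)}$, and $\mathrm{KL}(y\|L)\ge|y-L|^2/2$. The coordinates of $L_i$ are at least some fixed $c_0>0$. If those of $y$ are at least $c_0/2$, Stirling's formula gives $\pi_y(y)\le Cn^{-(q+1)/2}$. Otherwise $|y-L_i|\ge c_0/2$, and half of the exponent absorbs this power of $n$. Summing over the lattice of values $y$ bounds $\mathbb E(e^{\xi_i}\mid L_i)$. ∎

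### A.2 Proof of Theorem 3

Take $i=1\in\mathcal G_1$, and put $k=r-1$ and $\lambda=t^q\Lambda_r$. Define
$$E=\Big\{\xi_1+1\le t,\ \ r^{-1}\sum_{j\in\mathcal G_1}(\xi_j+1)\le t\Big\}.$$
Lemma 2 v) with the inequalities of Jensen and Markov gives $\mathbb P(E^c)\le Ce^{-t}$. The point $f\in\mathcal F_n$ nearest to $\Phi_1$ satisfies $D_j(f)\le\xi_j+1$ for $j\in\mathcal G_1$. On $E$, the set $\mathcal G_1$ therefore satisfies (3), and $|\widehat B_1|\ge r$.

Let $\nu=|\widehat B_1\setminus\mathcal G_1|$. On $E$ we have $|\widehat B_1\triangle\mathcal G_1|\le2\nu$, so the first elements of these two sets differ with conditional probability at most $2\nu/r$. It suffices to prove
$$\mathbb E(\nu\mathbf 1_E)\le Cr/\log(1/\lambda).\tag{5}$$

*Step 1: reduction to points on one line.* By Lemma 2 i), there is a constant $c_1\in(0,1]$ such that $u=t\sigma/c_1$ satisfies
$$\Delta_{G_j}(F_j,f)/u\le\{D_j(f)+\xi_j\}/t,\qquad(f\in\mathcal F,\ j\le K).\tag{6}$$
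Split $[z_-,z_+]$ into $\lceil M_u\rceil$ equal intervals. Let $\mathcal N$ consist of the points of the line through $G_1$ and $\Phi_1$ whose depths are the midpoints.

On $E$, let $f$ satisfy (3) for $\widehat B_1$, and let $h\in\mathcal N$ be nearest to $f$ in depth. Since $\psi_{G_1}(h)=\psi_{G_1}(\Phi_1)$, (6) gives $\Delta_{G_1}(f,h)\le2u$. Also $\tau|f^\parallel-h^\parallel|\le Cu$. Lemma 2 ii) then gives $\Delta_{G_j}(f,h)\le Cu$ for every $j$. Define
$$w_j(h)=\exp\{\xi_j-\Delta_{G_j}(h,F_j)/u\}.$$
By (6), $w_j(h)\ge e^{-C-D_j(f)/t}$. By (3), there is a constant $C_1$ such that
$$\prod_{j\in\widehat B_1\setminus\{1\}}C_1w_j(h)\ge1.\tag{7}$$

*Step 2: a generating function.* Let $\mathcal H$ be generated by $G_1$ and all the sources. Given $\mathcal H$, the variables $w_j(h)$, $j\ne1$, are independent. By Lemma 2 v), their means are at most $C\phi_u(h,F_j)$. Put $x=\lambda^{-1/4}$ and, for a large constant $C_2$,
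$$\mu(h)=\sum_{s\ne1}\frac{|\mathcal G_s|}{r}\phi_u(h,\Phi_s),\qquad\omega(h)=C_2r\{\phi_u(h,\Phi_1)+x\mu(h)\}.$$
By (7),
$$x^\nu\mathbf 1_E\le\sum_{h\in\mathcal N}\ \sum_{S\not\ni1,\ |S|\ge k}x^{|S\setminus\mathcal G_1|}\prod_{j\in S}C_1w_j(h).$$
Write $\|\cdot\|_k$ for the norm of $\ell^k(\mathcal N)$, which decreases in $k$. Then
$$\mathbb E(x^\nu\mathbf 1_E\mid\mathcal H)\le\sum_{l\ge k}\sum_{h\in\mathcal N}\frac{\omega(h)^l}{l!}\le\exp\|\omega\|_k.$$
Since $x^{\nu\mathbf 1_E}\le1+x^\nu\mathbf 1_E$, Jensen's inequality yields
$$\mathbb E(\nu\mathbf 1_E)\log x\le1+\mathbb E\|\omega\|_k.\tag{8}$$

*Step 3: the norms.* As $q\min(k,2)\ge2$ and $\phi_u\le1$, Lemma 2 iii) gives
$$\|\phi_u(\cdot,\Phi_1)\|_k^k\le C\sum_{h\in\mathcal N}\big(1+\tau|h^\parallel-\Phi_1^\parallel|/u\big)^{-2}\le C.$$
Indeed $|\mathcal N|\le2$ if $\tau\le u$, and otherwise the depths are at least $cu/\tau$ apart.

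Now condition on $(G_1,\Phi_1)$, which fixes $\mathcal N$. Put $a=(K/r)u^q$, so that $aM_u^{1/k}\le C\lambda$. Lemma 2 iv) gives $\mathbb E\mu(h)\le Ca$, hence $\|\mathbb E\mu\|_k\le C\lambda$. For $k=1$ this already bounds $\mathbb E\|\mu\|_k$.

For $k\ge2$, let $\zeta=\mu-\mathbb E\mu$, a sum of independent centred terms. Since $\sum_s(|\mathcal G_s|/r)^j\le\kappa^{j-1}K/r$, Lemma 2 iv) gives
$$\mathbb E\|\zeta\|_2^2\le Ca\ell_2,\qquad\mathbb E\|\zeta\|_4^4\le C(a+a^2\ell_2^2/M_u)\le C\lambda.$$
For $k\in\{2,3\}$ use the first bound together with $\ell_2\le CM_u^{1/k}$. For $k\ge4$ use the second. In all cases $\mathbb E\|\mu\|_k\le C\lambda^{1/4}$. Thus $\mathbb E\|\omega\|_k\le Cr$, and (8) gives (5). ∎

### A.3 Proof of Proposition 4

Put $\epsilon=\Lambda^{-1/40}$, which we may assume small. Let $b=\lceil\epsilon^{-2}\rceil$, $a=N\sigma^q$, $M=M_\sigma$, $k=r-1$ and $\Theta_s=(\Phi_s,\chi_s)$.

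Let $P_\theta(y,l\mid g)$ be the mass function of $(\widehat L_i,T_i)$ given $G_i=g$ and the cluster parameter $\theta$. Integrals below sum over $(y,l)$ and average over the law of $g$.

*Step 1: a reference law.* Let $\rho(y\mid g)$ be the mass function proportional to $e^{-|y-g|/p}$ on the possible empirical distributions. Its normalizing sum is at most $C(np)^{q+1}$, because $np\ge1$. Set
$$Q=(1-\epsilon)\bar P+\epsilon\rho/J,\qquad A(\theta,\theta')=\int P_\theta P_{\theta'}/Q.$$
For $\theta=(f,\chi)$ and $\theta'=(h,\chi')$, we claim that
$$\mathbb EA(\Theta_1,\theta')\le\frac1{1-\epsilon},\qquad A(\theta,\theta')\le\Gamma\sigma^{-q}\phi_\sigma(f,h),\quad\Gamma=C\epsilon^{-2}.\tag{9}$$
The first bound follows from $\mathbb EP_{\Theta_1}=\bar P\le Q/(1-\epsilon)$.

For the second, let $L=g+pw(f-g)$ and $L'=g+pw'(h-g)$, with $w,w'\in[1/2,1]$. Since $|y-g|/p\le C+\sqrt n|y-L|$, Lemma 2 v) gives
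$$\begin{aligned}\sum_y\frac{\pi_L(y)\pi_{L'}(y)}{\rho(y\mid g)}&\le Cp^{q+1}\sum_ye^{\sqrt n|y-L|-cn|y-L|^2-cn|y-L'|^2}\\&\le C\sigma^{-q-1}e^{-c|w(f-g)-w'(h-g)|^2/\sigma^2}.\end{aligned}$$
Integrate over $w'$ against its bounded density. By a Gaussian integral and Lemma 2 i), the result is at most
$$C\sigma^{-q}e^{-c\Delta_g(f,h)^2/\sigma^2}\le C\sigma^{-q}e^{-\Delta_g(f,h)/\sigma}.$$
Now average over $w$ and $g$. The claim follows from $Q\ge\epsilon^2\rho$ and $\sum_lP_\theta P_{\theta'}\le(\sum_lP_\theta)(\sum_lP_{\theta'})$.

*Step 2: a permanent.* Brègman (1973) proved that a 0–1 matrix with row sums $b_i\ge1$ has permanent at most $\prod_i(b_i!)^{1/b_i}$. We use a standard consequence, see Barvinok (2016): for a nonnegative $K\times K$ matrix $H$,
$$\frac{\operatorname{per}H}{K!}\le e^{C\epsilon K}\prod_i\max\Big\{\frac1K\sum_jH_{ij},\ \frac bK\max_jH_{ij}\Big\}.\tag{10}$$
To check it, divide row $i$ by $\max\{b^{-1}\sum_jH_{ij},\max_jH_{ij}\}$. Each row is then a convex combination of 0–1 vectors with at most $b$ ones. By multilinearity, the normalized permanent is at most $(b!)^{K/b}$. Finally use $K!\ge(K/e)^K$ and $e(b!)^{1/b}/b\le(eb)^{1/b}\le e^{C\epsilon}$.

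Let $\mathbf P_\Theta$ be the conditional law of all $K$ marked observations given $\Theta=(\Theta_1,\dots,\Theta_N)$. It is the average of a product law over the $K!$ orderings of a list containing each $\Theta_s$ exactly $r$ times. As in Han and Niles-Weed (2024), the integral $\int\mathbf P_\Theta\mathbf P_{\Theta'}/Q^{\otimes K}$ is therefore $1/K!$ times the permanent of the matrix of $A$-values between the two lists. Put
$$\eta_s(\theta')=A(\Theta_s,\theta')/N,\qquad V(\theta')=\max\Big\{\sum_s\eta_s(\theta'),\ b\max_s\eta_s(\theta')\Big\}.$$
Then (10) gives
$$\int\mathbf P_\Theta\mathbf P_{\Theta'}/Q^{\otimes K}\le e^{C\epsilon K}\prod_{s=1}^NV(\Theta'_s)^r.\tag{11}$$
We have $\mathrm{KL}(P\|Q^{\otimes K})=\mathrm{KL}(P\|\bar P^{\otimes K})+K\,\mathrm{KL}(\bar P\|Q)$. It thus suffices to show that $\mathrm{KL}(P\|Q^{\otimes K})\le C\epsilon K$.

*Step 3: the case $a\ge\sqrt\Lambda$.* Convexity of the divergence, Jensen's inequality and (11) with $\Theta'=\Theta$ give
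$$\mathrm{KL}(P\|Q^{\otimes K})\le\mathbb E\log\int\mathbf P_\Theta^2/Q^{\otimes K}\le C\epsilon K+K\log\mathbb EV(\Theta_1).$$
By (9), every $\eta_s$ is at most $\Gamma/a$. Separating the term $s=1$, we obtain
$$\mathbb EV(\Theta_1)\le(1-\epsilon)^{-1}+(1+b)\Gamma/a\le1+C\epsilon.$$

*Step 4: the case $a<\sqrt\Lambda$.* Let $\Theta'$ be an independent copy of $\Theta$. Since $P=\mathbb E\mathbf P_{\Theta'}$, Jensen's inequality and (11) give
$$\begin{aligned}\mathrm{KL}(P\|Q^{\otimes K})&\le\mathbb E\log\int\mathbf P_\Theta P/Q^{\otimes K}\\&\le C\epsilon K+N\,\mathbb E\log\mathbb E\{V(\Theta_1')^r\mid\Theta\}\\&\le C\epsilon K+N\log\mathbb EV(\Theta'_1)^r.\end{aligned}\tag{12}$$
Fix $\Theta_1'=\theta'$. The $\eta_s$ are then i.i.d. Write $\mu_j=N\,\mathbb E\eta_1^j$. By (9) and Lemma 2 iv) with $u=\sigma$, we have $\mu_1\le(1-\epsilon)^{-1}$ and
$$\mu_j\le C\Gamma^j\ell_j\frac{a^{1-j}}M=C\Gamma^j\ell_j\Lambda^{1-j}M^{-(r-j)/k},\qquad(2\le j\le r).$$
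Here $M^{1/k}=\Lambda/a>\sqrt\Lambda$, so $\Lambda^{1-j}M^{-(r-j)/k}\le\Lambda^{-r/2}$. In the exceptional case $(q,j)=(1,2)$ we have $k\ge2$, and
$$\ell_2\Lambda^{-1}M^{-(k-1)/k}\le C\Lambda^{-1}M^{-1/4}\le C\Lambda^{-r/8}.$$
Hence $\bar\mu=\max_{2\le j\le r}\mu_j$ satisfies
$$b^r\bar\mu\le C(b\Gamma\epsilon^5)^r\le C(C\epsilon)^r\le C\epsilon.$$

For $S=\sum_s\eta_s$, symmetry and independence give
$$\mathbb ES^l=N\,\mathbb E(\eta_1S^{l-1})\le\sum_{j=1}^l\binom{l-1}{j-1}\mu_j\,\mathbb ES^{l-j}.$$
By induction, $\mathbb ES^l\le\{(1-\epsilon)^{-1}+2^r\bar\mu\}^l$ for $l\le r$. Since $b\ge2$,
$$\mathbb EV(\theta')^r\le\mathbb ES^r+b^r\mu_r\le(1+C\epsilon)^r.$$
Inserting this in (12) completes the proof. ∎

### A.4 Proof of Theorem 5

Both statements are trivial for bounded $\Lambda$, so assume that $\epsilon=\Lambda^{-1/40}$ is small.

i) Auxiliary labels are also used, in a similar way, by Wang and Hu (2026). Condition on the randomization of the rule. Take $T_i=\chi_s$ for $i\in\mathcal G_s$, and put $\Sigma=\sum_iT_iT_{\widehat\jmath(i)}$. The signs are independent of the data and the partition, and the sources are almost surely distinct. Therefore
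$$\mathbb E_P\Sigma=\sum_i\mathbb P(F_{\widehat\jmath(i)}=F_i).$$

Under $\bar P^{\otimes K}$, the $T_i$ are independent fair signs given $Z$. Each component of the multigraph with edges $\{i,\widehat\jmath(i)\}$ has exactly one cycle. Setting aside one edge per cycle splits the edges into two forests. Along a forest, the products $T_iT_{\widehat\jmath(i)}$ are independent fair signs. The Cauchy–Schwarz inequality thus gives
$$\mathbb E_{\bar P^{\otimes K}}e^{x\Sigma}\le(\cosh2x)^{K/2}\le e^{Kx^2}.$$
By the variational formula for the divergence and Proposition 4, $x\,\mathbb E_P\Sigma\le C\epsilon K+Kx^2$. Take $x=\sqrt\epsilon$.

ii) Let $J=\lfloor1/\epsilon\rfloor$, and let $T_i$ indicate which of $J$ equal subintervals of $[0,1]$ contains $\vartheta_i$. The chain rule and the superadditivity of the divergence from a product law give
$$\sum_i\mathbb E\,\mathrm{KL}(P_{T_i\mid Z}\,\|\,P_{T_i\mid Z_i})\le\mathrm{KL}(P\|\bar P^{\otimes K})\le C\epsilon K.$$
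By exchangeability, each term is at most $C\epsilon$. Pinsker's inequality then gives
$$\mathbb E\{\mathbb E(\vartheta_i\mid Z)-\mathbb E(\vartheta_i\mid Z_i)\}^2\le C(\epsilon+J^{-2})\le C\epsilon.$$
The left side equals $\mathbb E\operatorname{Var}(\vartheta_i\mid Z_i)-\mathbb E\operatorname{Var}(\vartheta_i\mid Z)$, and no estimator has risk below $\mathbb E\operatorname{Var}(\vartheta_i\mid Z)$. ∎

### A.5 Proof of Theorem 8

Take $i=1\in\mathcal G_1$.

i) By (5) and $\mathbb P(E^c)\to0$, with probability tending to one the index $j$ in (4) is the first element of $\mathcal G_1\setminus\{1\}$. That element is independent of the data, and we call it 2. Consider the two-column matrices
$$X=[\Phi_1-G_1,\ G_2-\Phi_1],\qquad\widehat X=\big[(\widehat L_1-G_1)/p_1,\ (G_2-\widehat L_2)/p_2\big].$$
Then $\|\widehat X-X\|=O_P(\sigma)$, and $X\mathbf 1=G_2-G_1$ for $\mathbf 1=(1,1)^\top$. The vector $\widehat\gamma=(\widehat\alpha p_1,\widehat\beta p_2)^\top$ minimizes $|\widehat X\gamma-X\mathbf 1|$. Hence $\widehat X(\widehat\gamma-\mathbf 1)$ is an orthogonal projection of $(X-\widehat X)\mathbf 1$, and is $O_P(\sigma)$.

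The singular values of $X$ are bounded. Their product is $|\Phi_1-G_1|$ times the distance from $G_2$ to the line through $G_1$ and $\Phi_1$. By **(R2)**, this distance is below $x\tau$ with probability at most $Cx^q$. As $\sigma=o(\tau)$, the inverse of the least singular value of $\widehat X$ is $O_P(1/\tau)$. Thus $\widehat\alpha p_1=1+O_P(\sigma/\tau)$, which proves i).

ii) Condition on the partition, the backgrounds, the data of the other clusters and any randomization. Put $z=\Phi_1^\parallel-G_1^\parallel$, $v=\psi_{G_1}(\Phi_1)$ and $\omega_j=zW_j$ for $j\in\mathcal G_1$. The vector $(z,v,\omega)$ has density at most $C^r$. Moreover $z\in[c,C]$, and $(v,\omega)$ lies in a box of volume at most $C^r$. In these variables,
$$L_j=G_j+p\omega_j(v,1)+\frac{p\omega_j}z(G_1-G_j),\qquad p_1=\frac{p\omega_1}z.\tag{13}$$

Split the range of $z$ into $\lceil M_\sigma\rceil$ equal intervals. For fixed $(v,\omega)$, moving $z$ within one interval moves each $L_j$ by at most $Cp\tau/M_\sigma\le Cn^{-1/2}$. By Lemma 2 v), on this interval the likelihood of $y=(\widehat L_j)_{j\in\mathcal G_1}$ is bounded by a function of $(y,v,\omega)$ alone, whose sum over $y$ is at most $C^r$.

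For fixed $(y,v,\omega)$, the condition $|\widetilde p_1z/(p\omega_1)-1|\le x$ confines $z\in[c,C]$ to a set of length at most $Cx$. Integrating over $z$, summing over $y$, integrating over $(v,\omega)$ and summing over the intervals gives the bound $C^rxM_\sigma$.

iii) In (13), $L_1$ does not depend on $z$. For an estimator based on $Z_1$ alone, the preceding argument therefore applies with one population and one interval, and gives the bound $Cx$. Consequently $\mathbb E\operatorname{Var}(W_1\mid Z_1)\ge c$.

Now let $\widetilde p_1$ be based on $Z$, and let $\widetilde W$ be the projection of $\widetilde p_1/p$ onto $[1/2,1]$. For large $\Lambda$, Theorem 5 ii) gives $\mathbb E(\widetilde W-W_1)^2\ge c/2$. Since $|\widetilde W-W_1|\le\min\{1,|\widetilde p_1/p_1-1|\}$, the claim follows. ∎
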